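\documentclass[a4paper]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{eg}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\Prob}{\mathsf{Prob}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\cone}{\mathsf{cone}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\begin{center}
{\LARGE Using random sums to prove that random projections
preserve linear infeasibility}
\par\bigskip Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Vu, Poirion and Liberti proved that a point outside a finitely
generated cone is likely to stay outside after a Johnson-Lindenstrauss
projection. We give a short, self-contained proof of their theorem,
based on Maurey's sampling method. It compares the second moments of
one random sum before and after projection, and only needs squared
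lengths to be preserved within a factor of two. It also gives a
stronger result: in terms of the parameter $\varepsilon$ of the
theorem, $O(\varepsilon^{-1}\log n)$ projected constraints suffice,
instead of $O(\varepsilon^{-2}\log n)$.
\end{abstract}

\section{Introduction}

A random linear map into a space of small dimension is unlikely to
change the length of a given vector by much. This fact underlies the
{\it Johnson-Lindenstrauss Lemma} (JLL) \cite{jl}, and a union bound
extends it to finite sets of vectors. Vu, Poirion and Liberti
\cite{vpl15} applied it to Linear Programs (LP), where a continuum of
candidate solutions must be ruled out at once. Their main theorem says
that an infeasible system $A\lambda=b$, $\lambda\ge0$ is likely to
remain infeasible when its equations are replaced by a few random
linear combinations of them.

Their proof, which is kept in the journal version
\cite[Thm.~3.4]{vpl18}, is the only one we know of. It controls all
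inner products among $b$ and the columns of $A$ by polarization, and
expands the squared distance between projected points. It then proves,
by cases, an inequality involving the point of the cone nearest to $b$,
and concludes from the discriminant of a quadratic polynomial. Related
results rest on heavier tools: Gordon's escape theorem \cite{gordon} is
used in \cite{bmr} to keep convex sets disjoint under Gaussian maps,
and generic chaining is used in \cite{deyxu} to preserve optimal
values.

The proof given here comes from the following picture. A solution of
the projected system, once normalized, is a probability distribution on
$b$ and the negated columns of $A$. Run a random walk with these steps.
Since the original system is infeasible, the walk has a drift, and
travels a distance of order $s$ in $s$ steps. Its projection has no
drift, and only travels a distance of order $\sqrt{s}$. So the
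projection must badly shrink one of the finitely many possible
endpoints, which is unlikely.

Sampling from a convex combination is Maurey's empirical method
\cite{pisier}. The closest arguments to ours are those of Oliveira
\cite[Lemma~5.1]{oliveira} and of Lecu\'e and Mendelson
\cite[Lemma~2.7]{lm}, who use it to extend lower bounds on a quadratic
form beyond sparse vectors; the comparison of second moments is their
idea. Our contribution is to show that, together with an inversion in
the unit sphere, it proves the cone theorem in a few lines. None of
these results is assumed below.

Section 2 sets up the problem, and Section 3 recalls the standard
estimate for a single vector. Section 4 contains the theorem and its
proof. Section 5, on which nothing else depends, compares the bounds.

\section{Linear feasibility and cone membership}

Let $a_1,\ldots,a_n\in\R^m$ be the columns of $A$, and let
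$C=\cone\{a_1,\ldots,a_n\}$ be the set of their non-negative linear
combinations. The system $A\lambda=b$, $\lambda\ge0$ is feasible
exactly when $b\in C$. Applying a linear map $T:\R^m\to\R^k$ to its
equations leads to the following problem.
\begin{quote}
{\sc Projected Cone Membership}. Decide whether $T(b)$ belongs to
$T(C)=\cone\{T(a_1),\ldots,T(a_n)\}$.
\end{quote}
The answer is positive whenever $b\in C$, so only the case $b\notin C$
needs study. The answer does not change if $T$ is multiplied by a
positive number, so we may normalize $T$ as we please. Throughout,
$\|\cdot\|$ is the Euclidean norm and $\E$ denotes expectation.

\section{Random projections with constant distortion}

By a \emph{random projection} we mean $T(x)=\frac{1}{\sqrt k}Px$, where
the $k\times m$ matrix $P$ is of one of the four types considered in
\cite{vpl15}, normalized as follows:
\begin{itemize}
\item independent standard normal entries;
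\item independent entries, uniform on $\{-1,1\}$;
\item independent entries equal to $-\sqrt3,0,\sqrt3$ with
  probabilities $\frac16,\frac23,\frac16$;
\item $\sqrt m$ times the first $k$ rows of a uniformly random
  $m\times m$ orthogonal matrix.
\end{itemize}
The proof in \cite{vpl15} quotes the usual concentration estimate
\cite{achlioptas,dg} for arbitrary distortion. We need only distortion
$\frac12$, and include the standard proof for completeness.

\begin{lem}\label{lem:one}
For every random projection $T$ and every $w\in\R^m$, the inequalities
\begin{equation}\label{eq:half}
  \tfrac12\|w\|^2\le\|T(w)\|^2\le\tfrac32\|w\|^2
\end{equation}
hold with probability at least $1-2e^{-k/24}$.
\end{lem}

\begin{proof}
Assume $\|w\|=1$ and let $Q=\|Pw\|^2$. It suffices to show that
\begin{equation}\label{eq:mgf}
  \E\,e^{Q/6}\le e^{5k/24}\qquad\mbox{and}\qquad
  \E\,e^{-Q/6}\le e^{-k/8},
\end{equation}
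since Markov's inequality then bounds both $\Prob(Q>3k/2)$ and
$\Prob(Q<k/2)$ by $e^{-k/24}$.

For the first three types, $Q$ is a sum of $k$ independent copies of
$Y^2$, where $Y=\sum_jP_{1j}w_j$ and $\E Y^2=1$. The entries are
symmetric, and their even moments are at most those of a standard
normal variable $g$. Expanding the powers gives
$\E Y^{2r}\le\E g^{2r}$ for all integers $r\ge1$. So \eqref{eq:mgf}
follows from
\[
  \E\,e^{Y^2/6}\le\E\,e^{g^2/6}=\sqrt{3/2}\le e^{5/24},\qquad
  \E\,e^{-Y^2/6}\le1-\frac{\E Y^2}{6}+\frac{\E Y^4}{72}
  \le\frac78\le e^{-1/8}.
\]
For the last type, let $G$ be a standard normal vector in $\R^m$. Its
direction $u=G/\|G\|$ is independent of $\|G\|$, so $Q$ is distributed
as $m\sum_{i\le k}u_i^2=\E[\sum_{i\le k}G_i^2\mid u]$. Jensen's
inequality reduces \eqref{eq:mgf} to the normal case.
\end{proof}

\section{Projections of random sums}

We now come to the main theorem. Following \cite{vpl15}, for $x\in C$
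let
\[
  \|x\|_A=\min\Big\{\sum_{i=1}^n\lambda_i\;\Big|\;\lambda\ge0,\
  x=\sum_{i=1}^n\lambda_ia_i\Big\},
\]
and let $\mu_A$ be the least constant such that
$\|x\|_A\le\mu_A\|x\|$ on $C$. It is finite, because each point of $C$
is a non-negative combination of linearly independent generators.

\begin{thm}\label{thm:main}
Let $b,a_1,\ldots,a_n\in\R^m$ be unit vectors with
$b\notin C=\cone\{a_1,\ldots,a_n\}$. Let $p$ be the point of $C$
nearest to $b$, and put
\[
  d=\|b-p\|,\qquad \varepsilon=\frac{d^2}{\mu_A^2+2\|p\|\mu_A+1}.
\]
Then every random projection $T:\R^m\to\R^k$ satisfies, with
$\mathcal C=\frac1{168}$,
\begin{align}
  \Prob\big(T(b)\notin\cone\{T(a_1),\ldots,T(a_n)\}\big)
  &\ge1-2(n+1)e^{-\mathcal C\varepsilon k}\label{eq:new}\\
  &\ge1-2n(n+1)e^{-\mathcal C(\varepsilon^2-\varepsilon^3)k}.
  \label{eq:old}
\end{align}
\end{thm}

The main theorem of \cite{vpl15} is the bound \eqref{eq:old}, with an
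unspecified constant $\mathcal C$.

\begin{proof}
Since $0<d\le\|b\|=1$, we have $0<\varepsilon\le1$. Thus
\eqref{eq:old} follows from \eqref{eq:new}, and we can choose an
integer $s$ with $6/\varepsilon<s\le7/\varepsilon$.

Let $V=\{b,-a_1,\ldots,-a_n\}$, and let $S$ be the event that
\eqref{eq:half} holds for every sum $w$ of $s$ elements of $V$,
repetitions allowed. By Lemma \ref{lem:one} and the union bound, $S$
fails with probability $q\le2(n+1)^se^{-k/24}$. As $q\le1$, we get
\[
  q\le q^{1/s}\le2(n+1)e^{-k/(24s)}\le2(n+1)e^{-\varepsilon k/168}.
\]
It remains to show that $S$ implies $T(b)\notin T(C)$. Fix a map $T$
for which $S$ occurs. Taking $w=sv$ shows that
$\frac12\le\|T(v)\|^2\le\frac32$ for all $v\in V$.

Suppose that $T(b)=T(x)$ for some $x\in C$; then $x\ne0$. Both $x$ and
$x/\|x\|^2$ lie in $C$, so
\[
  \|b-x\|\ge d\qquad\mbox{and}\qquad
  \|b-x\|=\|x\|\cdot\Big\|b-\frac{x}{\|x\|^2}\Big\|\ge d\|x\|,
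\]
where the equality holds because both sides have square
$1-2\langle b,x\rangle+\|x\|^2$. Adding $\mu_A$ times the second
inequality to the first gives $(1+\mu_A)\|b-x\|\ge d(1+\|x\|_A)$. Hence
\[
  z=\frac{b-x}{1+\|x\|_A}\qquad\mbox{satisfies}\qquad
  \|z\|^2\ge\frac{d^2}{(1+\mu_A)^2}\ge\frac{d^2}{2(1+\mu_A^2)}
  \ge\frac\varepsilon2.
\]

By the definition of $\|x\|_A$, the vector $z$ is a convex combination
of elements of $V$. So there are independent random vectors
$X_1,\ldots,X_s$ with values in $V$, each with mean $z$. Every value of
$Z=X_1+\cdots+X_s$ satisfies \eqref{eq:half}, and the vectors $T(X_j)$
are independent with mean $T(z)=0$. Taking expectations over the $X_j$,
with $T$ still fixed, we obtain
\[
  \frac{\varepsilon s^2}{2}\le\|\E Z\|^2\le\E\|Z\|^2
  \le2\,\E\|T(Z)\|^2=2\sum_{j=1}^s\E\|T(X_j)\|^2\le3s.
\]
This contradicts $s>6/\varepsilon$.
\end{proof}

\section{Comparison of the bounds}

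To make the failure probability at most $\eta$, the bound
\eqref{eq:old} asks for $k$ of order $\varepsilon^{-2}\log(2n/\eta)$,
while \eqref{eq:new} asks for order $\varepsilon^{-1}\log(2n/\eta)$.
The bound \eqref{eq:new} also implies the journal version
\cite[Thm.~3.4]{vpl18}, which has the prefactor $2(n+1)(n+2)$ and a
parameter smaller than $\varepsilon$. The power of $\varepsilon$ in
\eqref{eq:new} cannot be lowered.

\begin{eg}
In $\R^{N+1}$, take $b=e_{N+1}$ and the $n=2N$ generators
$\pm e_1,\ldots,\pm e_N$. Then $d=1$, $p=0$, $\mu_A=\sqrt N$ and
$\varepsilon=1/(N+1)$. If $P$ has normal entries and $k=N$, then
$T(C)=\R^k$ almost surely, so the projected system is feasible. Yet
$2(n+1)e^{-c\varepsilon^\alpha k}\to0$ as $N\to\infty$, for any fixed
$c>0$ and $\alpha<1$.
\end{eg}

\begin{rem}
We have not optimized the value $\frac1{168}$. The argument of
\cite{vpl15,vpl18} inherits its constant unchanged from the estimate
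for a single vector, which is numerically better when $\varepsilon$ is
not small. It does so by showing that $T(b)\notin T(C)$ whenever $T$
preserves all $\|u\pm v\|^2$, for $u,v\in\{b,a_1,\ldots,a_n\}$, within
factors $1\pm\delta$, where $\delta<\varepsilon$. A reader who wants
this feature can shorten that argument by looking at angles.

By polarization, the inner products of these unit vectors change by at
most $\delta$. The nearest point satisfies $\|p\|^2+d^2=1$ and
$\langle b-p,y\rangle\le0$ for $y\in C$. So, for every unit vector
$y\in C$, bilinearity and $\|y\|_A\le\mu_A$ give
\[
  \|T(b)\|^2\ge1-\delta,\qquad\|T(y)\|^2\ge1-\delta\mu_A^2,\qquad
  \langle T(b),T(y)\rangle\le\|p\|+\delta\mu_A.
\]
The discriminant identity of \cite{vpl15} reads
$(1-\delta)(1-\delta\mu_A^2)-(\|p\|+\delta\mu_A)^2
=d^2(1-\delta/\varepsilon)>0$. Hence
$\langle T(b),T(y)\rangle<\|T(b)\|\,\|T(y)\|$, and $T(b)$ is not a
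non-negative multiple of $T(y)$.
\end{rem}

\end{document}
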